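# Chance-Constrained Learning Control of Affine Systems under Hidden Markovian Switching, without Mixing or Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study switching systems whose observed modes are emitted by an unknown hidden Markov chain with at most $D$ states, where $D$ is known. The chain may be periodic, reducible or started far from equilibrium. We assume affine dynamics, convex constraints and costs, and an initial state in the domain of a strictly invariant robust backup law. We construct a randomized supervisor that makes any recursively feasible reference controller satisfy unconditional chance constraints at every time step, for every such chain. If the reference already meets the constraints conditionally on the past, the expected cost at time $t$ exceeds that of a randomly restarted copy of the reference by $O(\sqrt{D/t}\,\log^6 t)$. An example shows that this is optimal in both $D$ and $t$, up to logarithms. In contrast, convex ambiguity sets with failure probability $t^{-2}$ can remain uninformative for a time exponential in $D$. With a Bayesian reference, the average cost comes within $\tilde O((D^3/T)^{1/4})$ of the best conditionally feasible controller that knows the chain. These constructions are not claimed to be efficient, but a semidefinite version of the supervisor has excess cost $O(D\sqrt{\log t/t})$.

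## I. Introduction

A chance constraint is only as reliable as the probabilistic model behind it. When that model is learned during operation, the controller has to meet the constraint before it knows whether the model is right.

Schuurmans and Patrinos [1] address this for systems whose observed modes form a Markov chain. Their model predictive control (MPC) scheme is robust against ambiguity sets that contain the true transition probabilities, with summable failure probabilities. For ergodic chains, its value function converges to the nominal one [2].

Observed modes are often only a symptom of something unobserved, such as wear, a schedule or a driver's intention. A fault that recurs every $D$ steps looks, to a first-order model, like an event of probability about $1/D$. A controller that accepts this risk violates its constraint rarely, but at certain times it does so with certainty. We ask what it costs to be safe at every time against all hidden mechanisms of a given size.

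The guarantees for dependent data that we know of do not answer this question. Those that hold at a fixed time involve mixing times or related dependence coefficients [3]–[5], which can be arbitrarily bad for a chain with $D$ states. Those that hold for all disturbance sequences control only the time-averaged violations [6]–[8]. Bounds without mixing are known for first visits of a Markov chain [9] and for prediction of stationary hidden Markov processes [10], but they do not concern constraints.

For the affine convex systems of Assumption 1, our contributions are as follows.

1. We give a supervisor that enforces unconditional chance constraints at every time, for all hidden chains with $D$ states (Theorem 1).
2. On conditionally feasible references its price is $\tilde O(\sqrt{D/t})$, which is optimal in the worst case up to logarithms (Theorems 2 and 3). Ambiguity sets with failure probability $t^{-2}$ need exponentially more data (Proposition 1).
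3. We obtain a safe controller that approaches the cost of the best conditionally feasible controller, uniformly over these chains (Theorem 4).

The main tool is Lemma 2: a bounded martingale difference sequence is nearly orthogonal to all renewal sequences at once. Its proof adapts two ideas from graph sparsification, bundles of spanners [11] and short cycle decompositions [12]. Related sparsifiers for Cayley graphs appear in [13]. We also use interpolation between controllers [14], reservoir sampling [15], and the device of evaluating an online method at a uniformly random age [10], [16].

### A. Notation

We write $w_{[a,b]}=(w_a,\dots,w_b)$ and $x_+=\max\{x,0\}$. The probability simplex in $\mathbb R^d$ is $\Delta_d$, and $\tilde O$ hides logarithms.

A *renewal sequence* is given by $r_0=1$ and $r_j=\sum_{s=1}^j q_sr_{j-s}$, where $q_s\ge0$ and $\sum_sq_s\le1$. Its terms lie in $[0,1]$. For a stochastic matrix $P$ and a state $y$, the sequence $((P^j)_{yy})_{j\ge0}$ is a renewal sequence, with $q$ the law of the first return time.

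## II. Problem statement

Consider the system
$$x_{t+1}=f(x_t,u_t,w_{t+1}),\qquad w_t\in W=\{1,\dots,d\},\quad d\ge2. \tag{1}$$
The input $u_t$ may depend on $w_{[0,t]}$ and on a random seed that is independent of the modes. We impose the hard constraint
$$(x_t,u_t)\in\mathcal Z. \tag{2}$$
The stage cost is $\ell_t=\ell(x_t,u_t,w_t)$. For $i=1,\dots,n_g$, let $I_{i,t}$ be the indicator of the event $g_i(x_t,u_t,w_t,w_{t+1})>0$. The permitted violation levels are $\alpha_i\in(0,1)$, and $\underline\alpha=\min_i\alpha_i$.

**Assumption 1 (Convexity and backup law).** The set $\mathcal Z$ is compact and convex. As functions of $(x,u)$, the map $f$ is affine and the functions $g_i$ and $\ell$ are convex, with $0\le\ell\le1$ on $\mathcal Z$. There are a set $\mathcal X_f\ni x_0$, a law $\kappa_f$ and a number $\delta>0$ such that, for all $x\in\mathcal X_f$, all $w,v\in W$ and $u=\kappa_f(x,w)$:

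- $(x,u)\in\mathcal Z$ and $g_i(x,u,w,v)\le0$ for all $i$;
- the closed ball of radius $\delta$ around $f(x,u,v)$ lies in $\mathcal X_f$.

Fix $\rho\in(0,1)$ such that $(\rho^{-1}-1)\operatorname{diam}f(\mathcal Z\times W)\le\delta$. The letter $C$ denotes constants that depend only on $\rho$, $n_g$ and $\underline\alpha$.

**Definition 1 (Hidden Markov laws).** For $D\ge d$, let $\mathcal H_D$ be the set of laws of mode sequences generated as follows. A time-homogeneous Markov chain $(y_t)$ on $D$ states starts from an arbitrary distribution. Given this chain, the modes are independent, and $w_t$ has a distribution determined by $y_t$.

The class $\mathcal H_D$ contains every Markov chain on $W$. For $\mu\in\mathcal H_D$, we denote by $\mu_s\in\mathcal H_D$ the law of $(w_s,w_{s+1},\dots)$.

**Definition 2 (Safety).** A controller is *$D$-safe* if it satisfies (2) on every mode sequence, and
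$$\mathbb P_\mu[I_{i,t}=1]\le\alpha_i\qquad\text{for all }\mu\in\mathcal H_D,\text{ all }i\text{ and all }t\ge0. \tag{3}$$

A deterministic controller $\sigma$ is *admissible* if, started from $x_0$, it satisfies (2) on every mode sequence. Its cost $\ell^\sigma_a$ and its indicators $I^\sigma_{i,a}$ at step $a$ are functions of that sequence. Put
$$p^\mu_{i,a}=\mathbb P_\mu[I^\sigma_{i,a}=1\mid w_{[0,a]}].$$
We call $\sigma$ *conditionally feasible for $\mu$* if $p^\mu_{i,a}\le\alpha_i$ almost surely, for all $i$ and $a$. For Markov modes, this is the constraint of the nominal problem in [1].

**Remark 1.** As in [1], the probability in (3) includes the randomness of the data. It also includes the seed, and unlike [1] we do not condition on $(x_t,w_t)$. Conditioning on the whole past would rule out learning. Every history has positive probability under an i.i.d. law that makes a given mode almost certain, so a controller that is conditionally feasible for all of $\mathcal H_D$ can never risk a violation.

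## III. Data-driven supervisory control

### A. Ambiguity under hidden states

The direct extension of [1] would use ambiguity sets for the conditional law of the next mode. This fails for a long time.

**Proposition 1.** Let $\mathcal A\subseteq\Delta_d$ be a convex set computed from $w_{[0,t]}$. Suppose that under every $\mu\in\mathcal H_D$, it contains $\mathbb P_\mu[w_{t+1}=\cdot\mid w_{[0,t]}]$ with probability at least $1-\beta$. Then for i.i.d. uniform modes and every integer $1\le m\le\min\{D-d,\,t+1\}$,
$$\mathbb P[\mathcal A\ne\Delta_d]\le td^{-m}+d^{m+1}\beta .$$

*Proof.* Fix a word $\omega\in W^m$ and a mode $v$. Consider the process that draws modes uniformly, except that it emits $v$ directly after each occurrence of $\omega$. It belongs to $\mathcal H_D$. Indeed, as hidden state take the length of the longest prefix of $\omega$ that ends at the current time, together with the current mode if this length is zero.

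On the event that the first occurrence of $\omega$ ends at time $t$, this process gives $w_{[0,t]}$ the same probabilities as the uniform one, and its conditional law is the vertex $v$ of $\Delta_d$. Hence the uniform probability that this event occurs and $\mathcal A$ misses that vertex is at most $\beta$.

Sum over $\omega$ and $v$. It remains to add the probability that the last $m$ modes have occurred earlier, which is at most $td^{-m}$. ∎

For $\beta=t^{-2}$, take $m=\lceil\frac32\log_dt\rceil$. Then $\mathcal A$ is the whole simplex with probability at least $1-(1+d^2)/\sqrt t$, for all $2\le t\le d^{2(D-d)/3}$. In that case the constraints of [1] reduce to fully robust ones. We will therefore monitor the violations of a simulated controller instead of estimating conditional laws.

### B. Interpolation with the backup law

Let $(\bar x_t,\bar u_t)$ be a *reference*: a trajectory of (1) that satisfies (2) and is driven by the same modes as the plant. Given a *level* $h_t\in\{0,1,2,\dots\}$, define $\tilde x_t$ and the input $u_t$ by
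$$x_t=(1-\rho^{h_t})\bar x_t+\rho^{h_t}\tilde x_t,\qquad u_t=(1-\rho^{h_t})\bar u_t+\rho^{h_t}\kappa_f(\tilde x_t,w_t). \tag{4}$$

**Lemma 1.** Suppose that the plant starts in $\mathcal X_f$ at level zero, that $|h_{t+1}-h_t|\le1$, and that the reference is replaced only at times when $h_t=0$. Then, at all times:

1. $\tilde x_t\in\mathcal X_f$, and (2) holds;
2. for every $v$, the inequality $g_i(x_t,u_t,w_t,v)>0$ implies $h_t>0$ and $g_i(\bar x_t,\bar u_t,w_t,v)>0$;
3. $\ell_t\le\bar\ell_t+\rho^{h_t}$, where $\bar\ell_t$ is the cost of the reference.

*Proof.* Suppose that $\tilde x_t\in\mathcal X_f$. Let $\tilde x^+$ be its successor under $\kappa_f$, and let $\bar x^+$ be the successor of the reference. Since $f$ is affine, $x_{t+1}-\bar x^+=\rho^{h_t}(\tilde x^+-\bar x^+)$. Therefore
$$\tilde x_{t+1}-\tilde x^+=(\rho^{h_t-h_{t+1}}-1)(\tilde x^+-\bar x^+).$$
This vector has norm at most $\delta$, so $\tilde x_{t+1}\in\mathcal X_f$. At level zero, $\tilde x=x$ whatever the reference, so a replacement has no effect. The other claims follow from (4) and convexity. ∎

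### C. The supervisor

Let $\sigma$ be admissible. We simulate $\sigma$ on the observed modes and restart the simulation at random times. The time since the last restart is the *age* $a$.

*Stage* $k\ge0$ consists of the $n_k=2^k$ ages $a=n_k-1+m$, with *positions* $m=0,\dots,n_k-1$. Choose tolerances $R_k\ge0$, let $C_0$ be the universal constant of Lemma 2, and put
$$N_k=\Big\lceil\frac{k+1}{\log_2(1/\rho)}\Big\rceil,\qquad \Theta_k=C_0(k+1)^6+R_k,$$
$$M_t=\sqrt D\sum_{k:\,n_k\le t+1}\big(\Theta_k+\sqrt{N_k}\big)\sqrt{n_k}. \tag{5}$$

**Definition 3 (Supervised controller).**

1. *Restarts.* Each $t\ge0$ is a restart time with probability $1/(t+1)$, independently. These times are drawn in advance, and $t^+$ is the first one after $t$. At a restart, the reference is reset to $x_0$ and is from then on controlled by a fresh copy of $\sigma$.
2. *Alarm.* Let $\zeta_{i,m}=I^\sigma_{i,a}-\alpha_i$ at position $m$ of the current stage. The alarm position $\tau$ of the stage is the first $m$ such that, for some $i$ and some renewal sequence $r$,
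$$\sum_{j=0}^mr_j\zeta_{i,m-j}>\Theta_k\Big(\sum_{j=0}^mr_j\Big)^{1/2}. \tag{6}$$
If there is no such $m$, then $\tau=\infty$.
3. *Thinning.* A stage that begins at time $s$ is skipped, independently, with probability $\epsilon_s/(\underline\alpha+\epsilon_s)$, where $\epsilon_s=M_{2s}/(s+1)$.
4. *Input.* Apply (4), with $h_t=0$ in skipped stages and otherwise
$$h_t=\min\{m,\ n_k-m,\ N_k,\ t^+-t,\ (\tau+N_k-m)_+\}. \tag{7}$$

The last term of (7) matters only if $\tau<m$, and then $\tau$ is known. The controller is therefore causal. Two facts will be used repeatedly.

- The age at time $t$ is uniform on $\{0,\dots,t\}$ and independent of the modes. Indeed, the last restart equals $s$ with probability $\frac1{s+1}\prod_{j=s+1}^t\frac j{j+1}=\frac1{t+1}$.
- The current stage began at a time $s=t-m\in[t/2,t]$, because $m\le n_k-1\le s$. Hence
$$\frac{M_t}{t+1}\le\epsilon_s\le\frac{2M_{2t}}{t+1}. \tag{8}$$

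**Remark 2 (Computation).** Condition (6) is a semialgebraic feasibility problem in $q_1,\dots,q_m$. We do not claim that it can be solved efficiently, and we have not optimized constants or logarithms. Proposition 2 gives a convex alternative.

## IV. Theoretical analysis

Assumption 1 is in force throughout.

### A. Constraint satisfaction and recursive feasibility

**Theorem 1.** For every admissible $\sigma$ and all tolerances $R_k\ge0$, the supervised controller is $D$-safe.

*Proof.* The levels (7) change by at most one per step and vanish at the beginning of every stage. Lemma 1 therefore gives (2).

Fix $\mu\in\mathcal H_D$, $i$ and $t$. Let $\chi_a$ be the indicator of $m<\tau+N_k$, and put $\xi_a=(I^\sigma_{i,a}-\alpha_i)\chi_a$. These are fixed functions of the modes since the last restart. By Lemma 1, a violation requires that the stage is not skipped and that $I^\sigma_{i,a}\chi_a=1$. Since $I^\sigma_{i,a}\chi_a\le\alpha_i+\xi_a$, (8) gives
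$$\mathbb P_\mu[I_{i,t}=1]\le\frac{\alpha_i}{\alpha_i+M_t/(t+1)}\Big(\alpha_i+\frac1{t+1}\sum_{a=0}^t\mathbb E_{\mu_{t-a}}\xi_a\Big). \tag{9}$$
It suffices to show that the sum is at most $M_t$.

Let $P$ be the hidden transition matrix and $\pi_y(s)=\mathbb P[y_s=y]$. Let $\mu^y$ be the law of the modes when the hidden chain starts in $y$. Then $\mu_s=\sum_y\pi_y(s)\mu^y$, so
$$\sum_{a=0}^t\mathbb E_{\mu_{t-a}}\xi_a=\sum_y\mathbb E_{\mu^y}\sum_{a=0}^t\pi_y(t-a)\,\xi_a. \tag{10}$$

We bound the inner sum for an arbitrary fixed mode sequence, one stage at a time. Fix $y$ and a stage $k$ with $t':=t-n_k+1\ge0$. Position $m$ carries the weight $\pi_y(t'-m)$. Let $\Omega_y$ be the total weight of the positions $m<\min\{n_k,t'+1\}$, so that $\sum_y\Omega_y\le n_k$.

First consider the positions below $c=\min\{\tau,n_k,t'+1\}$, which is a fixed number here. For $m<c$, let $\phi_m$ be the probability that the first visit of the hidden chain to $y$ during $\{t'-c+1,\dots,t'\}$ occurs at time $t'-m$. Then $\sum_m\phi_m\le1$. With $r_j=(P^j)_{yy}$, the Markov property gives
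$$\pi_y(t'-m')=\sum_{m=m'}^{c-1}\phi_mr_{m-m'}\qquad(m'<c).$$
No alarm occurs at these positions. By (6) and the Cauchy–Schwarz inequality,
$$\sum_{m'<c}\pi_y(t'-m')\zeta_{i,m'}=\sum_{m<c}\phi_m\sum_{j=0}^mr_j\zeta_{i,m-j}\le\Theta_k\Big(\sum_{m<c}\phi_m\sum_{j=0}^mr_j\Big)^{1/2}\le\Theta_k\sqrt{\Omega_y}. \tag{11}$$

At most $N_k$ further positions have $\xi_a\ne0$. They contribute at most $\min\{N_k,\Omega_y\}\le\sqrt{N_k\Omega_y}$.

These bounds do not depend on the mode sequence, and $\sum_y\sqrt{\Omega_y}\le\sqrt{Dn_k}$. Summing over $y$ and $k$ shows that (10) is at most $M_t$. ∎

### B. Cost and stability

The alarm tests a family of sequences with as many parameters as observations. Nevertheless, a polylogarithmic threshold makes false alarms rare.

**Lemma 2.** There is a universal constant $C_0$ with the following property. Let $n=2^k$, and let $X_0,\dots,X_{n-1}$ be martingale differences with $|X_m|\le1$. With probability at least $1-1/(2n)$, for all $m<n$ and all renewal sequences $r$ simultaneously,
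$$\Big|\sum_{j=0}^mr_jX_{m-j}\Big|\le C_0(k+1)^6\Big(\sum_{j=0}^mr_j\Big)^{1/2}.$$

*Proof.* See the Appendix. ∎

For an age $a$ in stage $k$, let $b_a(\mu)$ be the $\mu$-probability that
$$\sum_{a'}(p^\mu_{i,a'}-\alpha_i)_+^2>R_k^2\quad\text{for some }i,$$
where $a'$ runs over the ages of that stage below $a$. The restarted reference has expected cost
$$\mathbb E_\mu\bar\ell_t=\frac1{t+1}\sum_{a=0}^t\mathbb E_{\mu_{t-a}}\ell^\sigma_a .$$
For stationary $\mu$, this is the average cost of $\sigma$ over its first $t+1$ steps.

**Theorem 2 (Price of safety).** For every $\mu\in\mathcal H_D$ and $t\ge0$, the supervised controller satisfies
$$\mathbb E_\mu\ell_t\le\mathbb E_\mu\bar\ell_t+\frac1{t+1}\Big(CM_{2t}+\sum_{a=0}^tb_a(\mu_{t-a})\Big). \tag{12}$$
In particular, if all $R_k=0$ and $\sigma$ is conditionally feasible for every shift $\mu_s$, then
$$\mathbb E_\mu\ell_t\le\mathbb E_\mu\bar\ell_t+C\sqrt{\frac D{t+1}}\,\log^6(t+2). \tag{13}$$

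*Proof.* By Lemma 1, it suffices to bound $\mathbb E\rho^{h_t}$. From (7),
$$\rho^{h_t}\le1_{\text{skipped}}+\rho^{t^+-t}+\big(\rho^m+\rho^{n_k-m}+\rho^{N_k}\big)+1_{\tau<m}.$$
By (8), the first term has expectation at most $2M_{2t}/(\underline\alpha(t+1))$. The second has expectation at most $\sum_{j\ge1}\rho^j/(t+1)$. The bracket sums to at most $1+2/(1-\rho)$ over a stage.

For the last term, condition on the age $a$ and work under $\mu_{t-a}$. Write
$$\zeta_i=(I^\sigma_i-p_i)+(p_i-\alpha_i),$$
and apply Lemma 2 to the first part. Outside the event defining $b_a$, the Cauchy–Schwarz inequality and $r_j^2\le r_j$ bound the contribution of the second part to (6) by $R_k(\sum_jr_j)^{1/2}$. Hence
$$\mathbb P[\tau<m\mid a]\le b_a(\mu_{t-a})+n_g/(2n_k).$$

Average over the uniform age. The number of stages involved is at most $M_t$, so (12) follows. Under the additional hypotheses all $b_a$ vanish, and (5) gives (13). ∎

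The scheme of [1] thus gains safety against hidden states, at a vanishing price when its own model is right.

**Corollary 1.** Let $\sigma$ be the MPC scheme of [1]. Assume that it is admissible and that, for Markov modes and every initial mode, its ambiguity sets fail with probabilities at most $\beta_{a,i}$, summable in $a$. Take $R_k=0$. Then the supervised scheme is $D$-safe. If the modes form a Markov chain, (13) holds with the additional term
$$\frac1{t+1}\sum_{a\le t}(a+1)\sum_i\beta_{a,i},$$
which tends to zero. If, in addition, $\sigma$ gives $\mathbb E\|x_a\|^2\to0$ from every initial mode, so does the supervised scheme.

*Proof.* Whenever the $i$th ambiguity set contains the true row, the risk constraint of [1] gives $p_{i,a}\le\alpha_i$. Use a union bound in (12), noting that the stage of $a$ has at most $a+1$ ages. The additional term tends to zero by Kronecker's lemma. The supervisor itself does not use $\ell$, so (12) also applies to a normalized multiple of $\|x\|^2$. This gives the last claim. ∎

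**Proposition 2 (Semidefinite alarm).** Let $\Theta_k=C_1\sqrt{k+1}+R_k$, with $C_1$ a sufficiently large universal constant, and replace $\sqrt D$ by $D$ in (5). Raise the alarm when
$$\sum_{j=0}^mr_j\zeta_{i,m-j}>\Theta_k\sqrt{n_k}$$
for some $i$ and some $r\ge0$ such that $r_0=1$ and the matrix $(r_{|j-l|})_{j,l=0}^m$ is positive semidefinite. Then Theorem 1 and (12) remain true, and the excess in (13) becomes $CD\sqrt{\log(t+2)/(t+1)}$.

*Proof.* Renewal sequences satisfy the semidefinite condition [17]. Indeed, with $F(z)=\sum_sq_sz^s$ and $|z|<1$,
$$2\operatorname{Re}\sum_jr_jz^j-1=\frac{1-|F(z)|^2}{|1-F(z)|^2}\ge0.$$
The left side of (11) is therefore at most $\Theta_k\sqrt{n_k}$. Summing over the $D$ hidden states proves Theorem 1 as before.

By the Carathéodory–Toeplitz theorem, any tested $r$ consists of the moments of a probability measure on the unit circle. Hence $r_j\le1$, and
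$$\sum_jr_jX_{m-j}\le\max_{|z|=1}\Big|\sum_jX_{m-j}z^j\Big|.$$
This polynomial is $n_k^2$-Lipschitz on the circle. Azuma's inequality at the $64n_k^3$-th roots of unity bounds the maximum by $C_1\sqrt{(k+1)n_k}$ for all $m$, with probability at least $1-1/(2n_k)$. This replaces Lemma 2 in the proof of Theorem 2. ∎

### C. A matching lower bound

Take $W=\{1,2\}$, $f\equiv0$, $x_0=0$ and $\mathcal Z=[-1,1]\times[0,1]$. Let $\ell=1-u$, and impose the single constraint $g=u\,1_{v=1}$ at level $\alpha$. Assumption 1 holds with $\kappa_f=0$. Let $\nu$ be the i.i.d. law under which mode 1 has probability $\alpha$. The controller $u\equiv1$ is conditionally feasible for $\nu$ and has zero cost.

**Theorem 3.** For this system, every $D$-safe controller, randomized or not, satisfies for all $t$
$$\mathbb E_\nu\ell_t\ge\frac{(1-\alpha)^2}{14\sqrt{n(2+\ln n)}},\qquad n=\Big\lfloor\frac{t+1}D\Big\rfloor+1.$$

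*Proof.* Put $p=2+\ln n$ and $\eta=(np)^{-1/2}$. Let $\mu$ have independent modes, where mode 1 has probability $\alpha(1+(1-\alpha)\eta)$ at times congruent to $t+1$ modulo $D$, and probability $\alpha$ otherwise. A cyclic hidden chain shows that $\mu\in\mathcal H_D$. For the event $E=\{u_t=0\}$, constraint (3) forces $\mathbb P_\mu[E]\ge(1-\alpha)\eta/2$.

The likelihood ratio of $w_{[0,t]}$ is a product of $n-1$ independent factors $1+\eta(1_{w_s=1}-\alpha)$. By $1+x\le e^x$ and Hoeffding's lemma, its norm in $L^p(\nu)$ is at most $e^{np\eta^2/8}=e^{1/8}$. Hölder's inequality gives
$$\mathbb P_\nu[E]\ge\Big(\frac{(1-\alpha)\eta}{2e^{1/8}}\Big)^{p/(p-1)}\ge\frac{(1-\alpha)^2\,\eta}{4e^{5/4}},$$
where we used $p\ge2$ and $\ln(1/\eta)\le p-1$. Finally, $\ell_t\ge1_E$ and $4e^{5/4}<14$. ∎

For $t\ge D$, the rate in (13) is therefore optimal up to logarithmic factors.

### D. Learning the hidden chain

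We now choose a reference that learns the hidden chain itself. Let $Q$ be the mixture of the laws in $\mathcal H_D$ obtained by drawing the initial distribution and all rows of the transition and emission matrices independently and uniformly from their simplices.

Let $H_k$ be the largest power of two not exceeding $\max\{1,\sqrt{n_k/D}\}$, and cut stage $k$ into blocks of length $H_k$. At the beginning of a block, consider the policies on its scenario tree that, on every branch, satisfy (2), end in $\mathcal X_f$ and obey
$$\sum_{a\in\text{block}}(p^Q_{i,a}-\alpha_i)_+^2\le N_k+1\qquad\text{for all }i. \tag{14}$$
The backup law is such a policy. The controller $\sigma^\circ$ applies one whose expected block cost under $Q$, given the past, is within 1 of the infimum. It is admissible by construction.

**Theorem 4.** Supervise $\sigma^\circ$ with $R_k=2\sqrt{(N_k+1)n_k/H_k}$. The resulting controller is $D$-safe. For every $\mu\in\mathcal H_D$, every admissible $\sigma^\star$ that is conditionally feasible for $\mu$, and every $T\ge1$,
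$$\frac1T\sum_{t<T}\mathbb E_\mu\big[\ell_t-\ell_t^{\sigma^\star}\big]\le C\Big(\frac{D^3}T\Big)^{1/4}\log^6(T+1).$$

*Proof.* See the Appendix. ∎

## V. Conclusions

For affine convex systems with a strictly invariant backup law, a bound on the number of hidden states suffices to meet unconditional chance constraints at every time while learning. No mixing, ergodicity or stationarity is required. The worst-case price of protecting a conditionally feasible controller is $\sqrt{D/t}$, up to logarithms. We have not determined whether an efficient supervisor attains this rate, nor the optimal rate in Theorem 4.

## Appendix

Let $n=2^k$ and $\lambda=k+1$. The letter $c$ denotes universal constants. Define
$$\mathcal Q=\Big\{q\in\mathbb R_+^n:\sum_sq_s\le1-\tfrac1{2n}\Big\},\qquad L_q(z)=1-\sum_{s=1}^nq_sz^s .$$
For $|z|=1$, put $e_s=|1-z^s|^2$. Then
$$\operatorname{Re}L_q(z)\ge\frac1{2n}+\frac12\sum_sq_se_s. \tag{15}$$

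**Lemma 3 (Sparsification).** For every $\varepsilon\in[\frac1{2n},\frac12]$ there is a set $\mathcal N_\varepsilon\subseteq\mathcal Q$, with $\ln|\mathcal N_\varepsilon|\le c\lambda^{10}/\varepsilon^2$, such that every $q\in\mathcal Q$ has some $\tilde q\in\mathcal N_\varepsilon$ with $|L_{\tilde q}-L_q|\le\varepsilon|L_q|$ on the unit circle.

*Proof.* Let $\mathcal T$ be the set of $64n^3$-th roots of unity, and put
$$G=8\lambda,\qquad B=10\lambda,\qquad\eta=\frac\varepsilon{8(B+1)},\qquad K=\Big\lceil\frac{4G^4\ln(8|\mathcal T|)}{\eta^2}\Big\rceil .$$
We modify $q$ in $B+1$ steps. At every point of $\mathcal T$, each step will change the current polynomial $L$ by at most $\eta\operatorname{Re}L$.

*Rounding.* Round each $q_s$ down to a multiple of $2^{-B}$. This changes $L$ by at most $n2^{-B}\le\eta/(2n)$, which is small enough by (15). Regard the result as a multiset of *active* elements of $\{1,\dots,n\}$, each of weight $2^{-B}$.

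*Relations.* A *relation* is a pair of disjoint nonempty sub-multisets with equal size and equal sum. Any $G$ elements contain a relation, by the pigeonhole principle and $2^G>(G+1)(Gn+1)$. Call a multiset *free* if it contains no relation. Free multisets have fewer than $G$ elements. For a multiset $A$, write $E_A=\sum_{s\in A}e_s$.

For $A=\{s_1,s_2,\dots\}$, telescoping gives
$$1-z^{\sum_js_j}=\sum_j(1-z^{s_j})\,z^{s_1+\dots+s_{j-1}}.$$
Consequently,
$$\Big|\sum_j(1-z^{s_j})-\big(1-z^{\sum_js_j}\big)\Big|\le\sum_{l<j}|1-z^{s_l}|\,|1-z^{s_j}|\le\frac{|A|}2E_A .$$
For a relation $(A,A')$ with at most $G$ elements in total, the difference $\Psi=\sum_{s\in A}z^s-\sum_{s\in A'}z^s$ therefore satisfies
$$|\Psi|\le\frac G2\,(E_A+E_{A'}). \tag{16}$$

*Halving.* Suppose that the active multiset is $S$, with weights $2^{-b}$. Successively remove $K$ maximal free sub-multisets $S_1,\dots,S_K$, stopping early if nothing remains. Any remaining element $s$ is a signed sum of elements of $S_l$, for every $l$. The triangle and Cauchy–Schwarz inequalities give $e_s\le GE_{S_l}$. Averaging over $l$ yields
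$$e_s\le GE_S/K. \tag{17}$$

From the remaining elements, extract disjoint relations with at most $G$ elements each, until fewer than $G$ elements are left. Freeze these leftovers and the sets $S_l$ at their present weight. This freezes at most $(K+1)G$ elements.

By (17), every extracted relation has $E_A+E_{A'}\le G^2E_S/K$. Together with (16), this gives
$$\sum_{\text{relations}}|\Psi|^2\le\frac{G^4E_S^2}{4K}.$$

In every relation, discard one side and double the weights on the other. The retained elements form the new active multiset. Total mass is preserved, and $L$ changes by $2^{-b}\sum\pm\Psi$. For independent uniform signs, Hoeffding's inequality, applied to real and imaginary parts, gives
$$\mathbb P\Big[\big|\textstyle\sum\pm\Psi\big|>x\big(\sum|\Psi|^2\big)^{1/2}\Big]\le4e^{-x^2/4}.$$
Take $x^2=4\ln(8|\mathcal T|)$. By a union bound, some choice of signs changes $L$ by at most $\frac\eta2 2^{-b}E_S$ at all points of $\mathcal T$. By (15), this is at most $\eta\operatorname{Re}L$.

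*Conclusion.* Perform the halving for $b=B,\dots,1$. No active element remains, because it would have weight 1. The result $\tilde q\in\mathcal Q$ is determined by $B$ lists of at most $(K+1)G$ frozen elements. There are at most $(n+1)^{B(K+1)G}\le\exp(c\lambda^{10}/\varepsilon^2)$ possibilities.

On $\mathcal T$,
$$|L_{\tilde q}-L_q|\le\big((1+\eta)^{B+1}-1\big)\operatorname{Re}L_q\le\frac\varepsilon4|L_q|.$$
Both polynomials are $n$-Lipschitz on the circle. At an arbitrary point, the error is thus at most $\frac\varepsilon4|L_q|+3\pi/(64n^2)$. This is at most $\varepsilon|L_q|$, because $\varepsilon|L_q|\ge1/(4n^2)$. ∎

### Proof of Lemma 2

Fix $m<n$ and put $\gamma=1-1/(m+2)$. Then $\gamma^{-m}\le e$ and $\gamma^{m+1}\le\frac12$. For a square-summable sequence $\theta$, define
$$Y_m(\theta)=\sum_{j=0}^m\theta_j\gamma^{-j}X_{m-j}.$$
Always $|Y_m(\theta)|\le e\sqrt n\,\|\theta\|_2$. For fixed $\theta$, Azuma's inequality gives
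$$\mathbb P\big[|Y_m(\theta)|>ex\|\theta\|_2\big]\le2e^{-x^2/2}. \tag{18}$$

For $q\in\mathcal Q$, let $r^q$ be its renewal sequence, whose generating function is $1/L_q$. For $l=1,\dots,\lambda$, let $r^{(l)}$ be the renewal sequence of the approximation from Lemma 3 with $\varepsilon=2^{-l}$, and let $r^{(0)}=0$. Since $|1/L_{\tilde q}-1/L_q|\le2\varepsilon/|L_q|$, Parseval's identity gives
$$\|r^{(l)}-r^q\|_2\le2^{1-l}\|r^q\|_2,\qquad\|r^{(l)}-r^{(l-1)}\|_2\le6\cdot2^{-l}\|r^q\|_2 .$$

As $q$ varies, the $l$th increment takes at most $\exp(c\lambda^{10}4^l)$ values. Apply (18) to each value, with $x$ a sufficiently large universal multiple of $\lambda^52^l$, and take a union bound over these values, $l$ and $m$. With probability at least $1-1/(2n)$, each of the $\lambda$ increments contributes at most $c\lambda^5\|r^q\|_2$. The remainder $r^q-r^{(\lambda)}$ contributes at most $e\|r^q\|_2$, by the deterministic bound. On this event,
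$$|Y_m(r^q)|\le c\lambda^6\|r^q\|_2\qquad\text{for all }q\in\mathcal Q\text{ and }m<n. \tag{19}$$

Now let $r$ be any renewal sequence, with step probabilities $q^0_s$. Put $q_s=\gamma^sq^0_s$ for $s\le n$. Then $q\in\mathcal Q$ and $r^q_j\le\gamma^jr_j$, with equality for $j\le m$. Hence $Y_m(r^q)=\sum_{j\le m}r_jX_{m-j}$.

The expected number of renewals in any $m+1$ consecutive times is at most $\sum_{j\le m}r_j$, as one sees by conditioning on the first of them. Therefore
$$\|r^q\|_2^2\le\sum_{j\ge0}\gamma^jr_j\le\frac{\sum_{j\le m}r_j}{1-\gamma^{m+1}}\le2\sum_{j\le m}r_j .$$
Substituting this in (19) proves the lemma. ∎

### Proof of Theorem 4

Safety follows from Theorem 1. We bound the cost in four steps.

*Prediction.* The laws in $\mathcal H_D$ are parametrized by a product of simplices of total dimension at most $2D^2$. Shrink this product towards a given parameter by the factor $\eta=1/(4n_k+1)$. The resulting set has prior probability at least $\eta^{2D^2}$. The probability of a word of length $2n_k$ is a sum of products of $4n_k$ parameters. On the shrunken set, it is therefore at least $(1-\eta)^{4n_k}\ge1/e$ times its original value.

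It follows that, on the first $2n_k$ modes, every law in $\mathcal H_D$ has Kullback–Leibler divergence from $Q$ at most
$$\Gamma_k=1+2D^2\ln(4n_k+1).$$
Let $\varepsilon_a$ be the total variation distance between the conditional laws of $w_{a+1}$ under that law and under $Q$. The chain rule and Pinsker's inequality give $\mathbb E\sum_{a\in\text{stage }k}\varepsilon_a^2\le\Gamma_k$.

*Alarms.* We have $(p_{i,a}-\alpha_i)_+\le(p^Q_{i,a}-\alpha_i)_++\varepsilon_a$. By (14) and the triangle inequality, the event defining $b_a$ requires $\sum\varepsilon_{a'}^2>n_k/H_k$, where the sum runs over the stage. Markov's inequality gives, uniformly over $\mathcal H_D$,
$$b_a\le\min\{1,\Gamma_kH_k/n_k\}\le\sqrt{\Gamma_kH_k/n_k}. \tag{20}$$

*Cost of the reference.* Condition on the restart times and on the modes before one of them. The subsequent modes again have a law in $\mathcal H_D$. Consider a block in stage $k$, and condition further on the past at its beginning. Let $\mathcal K$ be the divergence of the true law of the next $H_k$ modes from the law predicted by $Q$.

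We construct a candidate policy for this block. Let $\hat p_{i,j}$ be the violation probabilities of $\sigma^\star$ at step $j$ of the block, computed with the predictions of $Q$. Let $\tau'$ be the first $m<H_k$ such that
$$\sum_{j\le m}\max_i(\hat p_{i,j}-\alpha_i)_+^2>1,$$
with $\tau'=\infty$ if there is none. Apply Lemma 1 to the simulated system, with the trajectory of $\sigma^\star$ as its reference and the levels
$$h_m=\min\{m,\ H_k-m,\ N_k,\ (\tau'+N_k-m)_+\}.$$
This policy satisfies (2) and ends in $\mathcal X_f$. It satisfies (14) by part 2 of Lemma 1. Its block cost exceeds that of $\sigma^\star$ by at most $C+H_k1_{\tau'<\infty}$.

Conditional feasibility of $\sigma^\star$ bounds $(\hat p_{i,j}-\alpha_i)_+$ by the one-step prediction error. By the inequalities of Markov and Pinsker,
$$\mathbb P[\tau'<\infty]\le\min\{1,\mathcal K\}\le\sqrt{\mathcal K}.$$
For any policy, the true and predicted expected block costs differ by at most $H_k\sqrt{\mathcal K}$. The true expected block cost of $\sigma^\circ$ thus exceeds that of $\sigma^\star$ by at most $C+3H_k\sqrt{\mathcal K}$.

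The expected divergences of the blocks of a stage sum to at most $\Gamma_k$. By the Cauchy–Schwarz inequality, the expected excess over the stage is at most
$$Cn_k/H_k+3\sqrt{n_kH_k\Gamma_k}+H_k. \tag{21}$$
The last term covers a block that is cut short by a restart or by the horizon $T$.

*Summation.* If $n_k\ge D$, both (21) and the sum of (20) over the stage are at most $C\sqrt{k+1}\,(Dn_k)^{3/4}$. If $n_k<D$, use the trivial bound $n_k\le(Dn_k)^{3/4}$ for both. The expected number of restarts before $T$ is at most $1+\ln T$. Hence
$$\sum_{t<T}\mathbb E_\mu\big[\bar\ell_t-\ell_t^{\sigma^\star}\big]\le C(DT)^{3/4}\log^{3/2}(T+1).$$

Moreover, $n_k/H_k\le2\sqrt{Dn_k}$, so (5) gives $M_t\le C(D(t+1))^{3/4}\log^6(t+2)$. Summing (12) over $t<T$ and dividing by $T$ completes the proof. ∎
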